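\documentclass[12pt,onecolumn,final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\providecommand{\keyword}[1]{\textbf{Keywords: } #1}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{Thresholding of Transformed $L_1$ Penalty:
Closed Form Representation from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The transformed $l_1$ (TL1) penalty is non-convex, yet a theorem of Zhang and
Xin gives its proximal operator in closed form for all parameter values. We
present a short proof of this theorem. A two-line computation writes the
increment of the objective function from a stationary point as a square times
a linear factor, over a positive denominator. The sign of the linear factor
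yields global optimality, uniqueness, and the subcritical and supercritical
thresholds together. The triple angle formula then gives the closed form. The
proof needs no convexity analysis, no discriminant and no comparison of the
roots of a cubic. It also finds all minimizers at the threshold. The fixed
point representation of TL1 regularized least squares follows.
\end{abstract}

\keyword{Transformed $l_1$ penalty, proximal operator, closed form
thresholding, fixed point representation.}

\section{Introduction}\label{sec:intro}
Iterative thresholding (IT) algorithms for sparse recovery alternate a gradient
step with a scalar minimization in each coordinate. They are cheapest when the
scalar problem has an explicit solution, as it does for the $l_1$ penalty
\cite{DDD}, the $l_0$ penalty \cite{BD} and the $l_{1/2}$ penalty \cite{Xu}.
The transformed $l_1$ (TL1) penalties, called SICA in statistics \cite{LvFan},
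form a family connecting $l_0$ and $l_1$. Zhang and Xin
\cite[Theorem III.1]{ZX} solved the scalar problem for the whole family. The
solution is zero up to a threshold and is given by a trigonometric formula
beyond it. The threshold has one expression for subcritical parameters and
another for supercritical ones.

The difficulty is that the objective function may have two nonzero stationary
points, both competing with the origin. The proof in \cite{ZX} computes and
orders the three roots of a cubic. It then follows the sign of the derivative
through five subcases, and uses two appendices to order three candidate
thresholds and to compare the largest root with the origin. Li, Zhang, Cui and
Peng \cite[Lemmas 8--10]{LZCP} use the same sequence of lemmas for a rescaled
penalty.

Several other works bear on the problem. Lin and Lv \cite[Appendix B]{LinLv}
had treated it for use in coordinate descent. The trigonometric formula also
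appears in Z.~Zhang \cite{ZZ}, with a threshold placed where a nonzero
stationary point first exists. In the supercritical regime that point is not
yet a global minimizer. The concave-convex shape of such objective functions is
studied for a class of penalties in \cite{GMS}. The shortest earlier route known
to us starts from the criterion of Huang et al.\ \cite[Lemma 3.3]{HJ}, which
gives the threshold of a penalty $p$ as $\inf_{y>0}\{y/2+p(y)/y\}$. It is
stated for five other penalties, but applies equally to TL1. Above the
threshold it says only that zero is not optimal, so the minimizer must still be
picked out from the stationary points.

In this paper, we obtain the threshold and the minimizer from one identity,
(\ref{eq:key}) below. We start from an output $z\ge0$ and take the input $x$
for which $z$ is stationary. The identity shows that
\emph{$z$ is a global minimizer exactly when the shrinkage $x-z$ is at most
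$a/2$}, where $a$ is the TL1 parameter. The threshold is the input belonging to
the smallest such $z$.

The other ingredients are known. The map from a stationary point to its input
is used by Fan and Li \cite{FanLi}. Writing the threshold as the input
belonging to the jump height is familiar for $l_p$ penalties \cite{MS}. The
triple angle substitution goes back to Vi\`ete, and the trigonometric solution
of a cubic underlies the formulas in \cite{Xu,ZZ,ZX}. Our contribution is the
use of (\ref{eq:key}) in place of the analysis of stationary points.

Section \ref{sec:overview} fixes the notation. Section \ref{sec:main} contains
the proof of the thresholding formula, followed by the fixed point
representation. Section \ref{sec:alg} records the consequences for the IT
algorithm with fixed parameters, and Section \ref{sec:conclusion} concludes.
None of the proofs relies on a result from the references.

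\section{Overview of TL1 Minimization}\label{sec:overview}
Fix $a>0$ and $\lambda>0$. The TL1 penalty of a scalar $y$ and that of a vector
$u\in\R^N$ are
\[
\rho_a(y)=\frac{(a+1)|y|}{a+|y|},\qquad P_a(u)=\sum_{i=1}^N\rho_a(u_i).
\]
Given $A\in\R^{M\times N}$ and $b\in\R^M$, the TL1 regularized problem is to
minimize
\begin{equation}\label{eq:model}
C_\lambda(u)=\tfrac12\|Au-b\|^2+\lambda P_a(u),\qquad u\in\R^N.
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm, and $\|A\|$ will denote the induced
operator norm. The associated scalar problem, with input $x\in\R$, is to
minimize
\[
f_x(y)=\tfrac12(y-x)^2+\lambda\rho_a(y),\qquad y\in\R.
\]

\section{Thresholding Formula and Fixed Point Representation}\label{sec:main}

\subsection{Proximal Operator for TL1}
The threshold value is
\begin{equation}\label{eq:t}
t=\begin{cases}
\lambda\frac{a+1}{a}, &
  \lambda\le\frac{a^2}{2(a+1)}\quad\text{(subcritical)},\\[1mm]
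\sqrt{2\lambda(a+1)}-\frac a2, &
  \lambda>\frac{a^2}{2(a+1)}\quad\text{(supercritical)}.
\end{cases}
\end{equation}
We also need the slope $d(z)$ of $\lambda\rho_a$ on $z\ge0$, and a number $z_0$
that will turn out to be the height of the jump at $t$:
\[
d(z)=\frac{\lambda a(a+1)}{(a+z)^2},\qquad
z_0=\max\big\{0,\ \sqrt{2\lambda(a+1)}-a\big\}.
\]
In the subcritical regime $z_0=0$ and $d(z_0)=\lambda(a+1)/a\le a/2$. In the
supercritical regime $z_0>0$ and $d(z_0)=a/2$. Thus in both regimes
\begin{equation}\label{eq:z0}
t=z_0+d(z_0),\qquad 2d(z_0)\le a,\qquad z_0\,\big(a-2d(z_0)\big)=0.
\end{equation}
The proof makes no further distinction between them.

\begin{lem}\label{lem:key}
Let $z\ge0$ and $x=z+d(z)$. Then for every $y\ge0$,
\begin{equation}\label{eq:key}
f_x(y)-f_x(z)=\frac{(y-z)^2\,\big(y+a-2d(z)\big)}{2(a+y)}.
\end{equation}
\end{lem}

\begin{proof}
Write $d=d(z)$ and add the two equalities
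\begin{align*}
\tfrac12(y-x)^2-\tfrac12(z-x)^2&=\tfrac12(y-z)^2-(y-z)\,d,\\
\lambda\rho_a(y)-\lambda\rho_a(z)
&=\frac{\lambda a(a+1)(y-z)}{(a+y)(a+z)}
 =(y-z)\,d-\frac{(y-z)^2\,d}{a+y}.\qedhere
\end{align*}
\end{proof}

\begin{thm}[Zhang and Xin \cite{ZX}]\label{thm:main}
For all $a,\lambda>0$ and $x\in\R$,
\[
\argmin_{y\in\R}f_x(y)=
\begin{cases}
\{0\}, & |x|<t,\\
\{0,\ \sgn(x)z_0\}, & |x|=t,\\
\{g_\lambda(x)\}, & |x|>t,
\end{cases}
\]
where $t$ is given by (\ref{eq:t}) and
\begin{align*}
g_\lambda(x)&=\sgn(x)\left\{\frac23(a+|x|)\cos\frac{\varphi(x)}3
 -\frac{2a}3+\frac{|x|}3\right\},\\
\varphi(x)&=\arccos\left(1-\frac{27\lambda a(a+1)}{2(a+|x|)^3}\right).
\end{align*}
\end{thm}

\begin{proof}
Since $f_{-x}(-y)=f_x(y)$, we may assume $x\ge0$. Then $f_x(y)>f_x(0)$ for
$y<0$, so only $y\ge0$ matters.
\begin{enumerate}
\item[1)] $x=t$. Apply Lemma \ref{lem:key} with $z=z_0$. By (\ref{eq:z0}), the
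right side of (\ref{eq:key}) is zero for $y\in\{0,z_0\}$ and positive for all
other $y\ge0$. The minimizers are therefore $0$ and $z_0$.

\item[2)] $x<t$. For $y>0$, case 1) gives
\[
f_x(y)-f_x(0)=f_t(y)-f_t(0)+(t-x)y>0.
\]

\item[3)] $x>t$. The continuous function $z+d(z)$ equals $t$ at $z_0$ and tends
to infinity, so it equals $x$ at some $z>z_0$. There $d=d(z)<d(z_0)\le a/2$,
and (\ref{eq:key}) shows that $z$ is the unique minimizer.

To evaluate $z$, put $s=a+x$. As $s=a+z+d>3d>0$, we can write
$d=\frac43s\sin^2\theta$ with $0<\theta<\pi/6$. Using
$3\sin\theta-4\sin^3\theta=\sin3\theta$, we get
\[
\lambda a(a+1)=(s-d)^2\,d
=\frac{4s^3}{27}\big(3\sin\theta-4\sin^3\theta\big)^2
=\frac{2s^3}{27}(1-\cos6\theta).
\]
Hence $\varphi(x)$ is well defined, and it equals $6\theta$ because
$0<6\theta<\pi$. Finally,
\[
z=x-d=x-\tfrac23s\,(1-\cos2\theta)=g_\lambda(x).\qedhere
\]
\end{enumerate}
\end{proof}

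In particular, the thresholding function
\begin{equation}\label{eq:G}
G_\lambda(x)=\begin{cases}0,&|x|\le t,\\ g_\lambda(x),&|x|>t\end{cases}
\end{equation}
returns a global minimizer for every $x$. This is the form in which the result
is stated in \cite[Theorem III.1]{ZX}. The statement above also records that a
second minimizer exists precisely when the parameters are supercritical and
$|x|=t$.

\begin{rem}[Comparison of proofs]
A proof based on \cite[Lemma 3.3]{HJ} establishes that criterion and then
minimizes $y/2+\lambda(a+1)/(a+y)$ to find $t$. For $x>t$ it goes on to show
that a minimizer exists, to derive the cubic from the first order condition,
and to discard the wrong roots by a sign or second order argument. Here the
sign of (\ref{eq:key}) and the intermediate value theorem replace these five
steps. Both routes end with the trigonometric evaluation. In ours, the
inequality $2d<a$ that proves optimality also selects the branch of the
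arccosine.
\end{rem}

\begin{rem}[Continuity]
By (\ref{eq:key}), every $z\ge z_0$ minimizes $f_{z+d(z)}$, uniquely so if
$z>z_0$. Thus $z\mapsto z+d(z)$ is injective on $[z_0,\infty)$. It is
continuous and tends to infinity, so it is an increasing homeomorphism onto
$[t,\infty)$. Its inverse on $(t,\infty)$ is $g_\lambda$. Consequently
$G_\lambda$ is continuous in the subcritical regime, as shown in
\cite[Appendix C]{ZX}, and has jumps of height $z_0$ at $\pm t$ in the
supercritical regime.
\end{rem}

\subsection{Representation of TL1 Regularized Solutions}
The passage to vectors is the standard surrogate argument of \cite{DDD}, also
used in \cite{Xu,ZX}. Take $\mu>0$ with $\epsilon=1-\mu\|A\|^2>0$. From now on,
$t$, $z_0$, $d$ and the two regimes refer to the parameter $\lambda\mu$ in place
of $\lambda$, and $G_{\lambda\mu}$ acts on vectors coordinatewise. Set
\[
B_\mu(v)=v+\mu A^T(b-Av),\qquad
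L_v(u)=\tfrac12\|u-B_\mu(v)\|^2+\lambda\mu P_a(u).
\]
The function $L_v$ is a sum of scalar objective functions, so
$G_{\lambda\mu}(B_\mu(v))$ minimizes it by Theorem \ref{thm:main}.

\begin{lem}\label{lem:sur}
For all $u,v\in\R^N$,
\[
L_v(u)-L_v(v)\ge\mu\big(C_\lambda(u)-C_\lambda(v)\big)
 +\tfrac\epsilon2\|u-v\|^2.
\]
\end{lem}

\begin{proof}
Expanding the squares shows that the left side equals
\[
\mu\big(C_\lambda(u)-C_\lambda(v)\big)+\tfrac12\|u-v\|^2
 -\tfrac\mu2\|A(u-v)\|^2.
\]
Now use $\|A(u-v)\|\le\|A\|\,\|u-v\|$.
\end{proof}

\begin{thm}[{\cite[Theorem III.2]{ZX}}]\label{thm:rep}
If $x^*$ is a global minimizer of (\ref{eq:model}) and $0<\mu<\|A\|^{-2}$, then
$x^*=G_{\lambda\mu}(B_\mu(x^*))$.
\end{thm}

\begin{proof}
Lemma \ref{lem:sur} with $v=x^*$ shows that $x^*$ is the only minimizer of
$L_{x^*}$. It therefore coincides with the minimizer
$G_{\lambda\mu}(B_\mu(x^*))$.
\end{proof}

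\section{TL1 Thresholding Algorithm}\label{sec:alg}
Theorem \ref{thm:rep} suggests the direct fixed point algorithm of \cite{ZX},
\begin{equation}\label{eq:dfa}
x^{n+1}=G_{\lambda\mu}(B_\mu(x^n)).
\end{equation}
The usual descent argument gives its convergence properties, which correspond
to \cite[Theorem IV.1]{ZX}. We include it because the second minimizer at the
threshold affects the conclusion.

\begin{thm}\label{thm:conv}
Let $0<\mu<\|A\|^{-2}$ and let $\{x^n\}$ satisfy (\ref{eq:dfa}).
\begin{enumerate}
\item[1)] The values $C_\lambda(x^n)$ are nonincreasing. If $x^0=0$ and
$\lambda>\frac{\|b\|^2}{2(a+1)}$, the iterates stay bounded.
\item[2)] $\sum_n\|x^{n+1}-x^n\|^2<\infty$.
\item[3)] Every limit point $x^*$ satisfies
$x_i^*=G_{\lambda\mu}([B_\mu(x^*)]_i)$ for each $i$, unless the regime is
supercritical, $|[B_\mu(x^*)]_i|=t$ and $|x_i^*|=z_0$.
\end{enumerate}
\end{thm}

\begin{proof}
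As $x^{n+1}$ minimizes $L_{x^n}$, Lemma \ref{lem:sur} gives
\[
C_\lambda(x^{n+1})+\tfrac{\epsilon}{2\mu}\|x^{n+1}-x^n\|^2\le C_\lambda(x^n).
\]
This proves monotonicity, and 2) follows by summation since $C_\lambda\ge0$.
Under the additional assumptions in 1),
$\rho_a(x_i^n)\le\|b\|^2/(2\lambda)<a+1$ for all $i$ and $n$. This bounds the
iterates, because $\rho_a(y)\to a+1$ as $|y|\to\infty$.

If $x^{n_k}\to x^*$, then $x^{n_k+1}\to x^*$ by 2). Passing to the limit in
$L_{x^{n_k}}(x^{n_k+1})\le L_{x^{n_k}}(u)$, for each fixed $u$, shows that $x^*$
minimizes $L_{x^*}$. Theorem \ref{thm:main}, applied in each coordinate,
gives 3).
\end{proof}

\begin{rem}
The exception in 3) is not stated in \cite{ZX}, but it is needed for general
$x^0$. Take $M=N=1$, $A=a=1$, $b=5/3$, $\mu=3/4$ and $\lambda=4/3$. Then
$z_0=1$, $t=3/2$ and $B_\mu(x)=t+(x-1)/4$. Convexity of $d$ gives
$z+d(z)\ge t+(z-1)/2$. By case 3) in the proof of Theorem \ref{thm:main},
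$x^n>1$ then implies $0<x^{n+1}-1\le(x^n-1)/2$. Starting from $x^0=2$, the
iterates converge to $1$, whereas $G_{\lambda\mu}(B_\mu(1))=0$.
\end{rem}

\section{Conclusion}\label{sec:conclusion}
We have derived the TL1 thresholding theorem of Zhang and Xin, for all
parameter values, from the factorization (\ref{eq:key}). A stationary point is
globally optimal exactly when it shrinks the input by at most $a/2$. In the
subcritical regime every output $z\ge0$ meets this bound, and the thresholding
function is continuous. In the supercritical regime the bound first holds at
$z_0=\sqrt{2\lambda(a+1)}-a$, and the function jumps to that height at the
input $z_0+a/2$.

\begin{thebibliography}{99}
\bibitem{BD} T. Blumensath and M. Davies,
{\em Iterative thresholding for sparse approximations},
Journal of Fourier Analysis and Applications, 14(5-6):629--654, 2008.

\bibitem{DDD} I. Daubechies, M. Defrise, and C. De Mol,
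{\em An iterative thresholding algorithm for linear inverse problems with a
sparsity constraint},
Communications on Pure and Applied Mathematics, 57(11):1413--1457, 2004.

\bibitem{FanLi} J. Fan and R. Li,
{\em Variable selection via nonconcave penalized likelihood and its oracle
properties},
Journal of the American Statistical Association, 96(456):1348--1360, 2001.

\bibitem{GMS} A. Gagneux, M. Massias, and E. Soubies,
{\em Proximal operators of sorted nonconvex penalties},
arXiv:2506.15315, 2025.

\bibitem{HJ} J. Huang, Y. Jiao, B. Jin, J. Liu, X. Lu, and C. Yang,
{\em A unified primal dual active set algorithm for nonconvex sparse recovery},
arXiv:1310.1147, 2013 (version of February 2019).

\bibitem{LZCP} H. Li, Q. Zhang, A. Cui, and J. Peng,
{\em Minimization of fraction function penalty in compressed sensing},
arXiv:1705.06048, 2017.

\bibitem{LinLv} W. Lin and J. Lv,
{\em High-dimensional sparse additive hazards regression},
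Journal of the American Statistical Association, 108(501):247--264, 2013;
arXiv:1212.6232.

\bibitem{LvFan} J. Lv and Y. Fan,
{\em A unified approach to model selection and sparse recovery using
regularized least squares},
Annals of Statistics, 37(6A):3498--3528, 2009.

\bibitem{MS} G. Marjanovic and V. Solo,
{\em On $l_q$ optimization and matrix completion},
IEEE Transactions on Signal Processing, 60(11):5714--5724, 2012.

\bibitem{Xu} Z. Xu, X. Chang, F. Xu, and H. Zhang,
{\em $L_{1/2}$ regularization: A thresholding representation theory and a fast
solver},
IEEE Transactions on Neural Networks and Learning Systems, 23(7):1013--1027,
2012.

\bibitem{ZX} S. Zhang and J. Xin,
{\em Minimization of transformed $L_1$ penalty: Closed form representation and
iterative thresholding algorithms},
arXiv:1412.5240, 2014.

\bibitem{ZZ} Z. Zhang,
{\em The Bernstein function: A unifying framework of nonconvex penalization in
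sparse estimation},
arXiv:1312.4719, 2013.
\end{thebibliography}
\end{document}
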